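# Global Solution of Tikhonov Regularized Total Least Squares in a Nearly Cubic Number of Arithmetic Operations, and the Failure of Semidefinite Representability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Tikhonov regularized total least squares problem in $n$ variables and, more generally, the minimization of a sum of two ratios of quadratic forms with positive definite denominators. We give a randomized algorithm that, once the Gram matrices are formed, finds an $\epsilon$-global optimal solution in $n^3(\log n)^{O(1)}\log(K/\epsilon)\log\log(K/\epsilon)$ operations of exact real arithmetic. Here $K$ bounds the norms of the data and, in the general problem, of the inverses of the denominator matrices. No rank, attainment or nondegeneracy condition is imposed on the Tikhonov problem. The bound uses fast matrix multiplication; with classical multiplication the exponent is $10/3$. Up to logarithmic factors, the bound matches the one that Beck, Ben-Tal and Teboulle obtained for the quadratically constrained problem through hidden convexity. We also prove that the semidefinite form of hidden convexity is absent from the Tikhonov problem. For every $n\ge12$ there is a regularization matrix for which the hypograph of the optimal value, as a function of the Gram matrix of the data, is not the projection of any spectrahedron.

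## 1 Introduction

This paper is concerned with the problem

$$\inf_{x\in\mathbb R^n}\ T(x)=\frac{\|Ax-b\|^2}{\|x\|^2+1}+\rho\|Lx\|^2, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $L\in\mathbb R^{m'\times n}$ and $\rho>0$. We treat it through the more general problem

$$\min_{z\ne0}\ \phi(z)=\frac{z^TF_1z}{z^TG_1z}+\frac{z^TF_2z}{z^TG_2z}, \tag{2}$$

in which $F_1,F_2$ are symmetric and $G_1,G_2$ are positive definite.

There are two standard ways to regularize total least squares with a matrix $L$ [11]. One imposes the constraint $\|Lx\|\le U$, and the other adds the Tikhonov penalty in (1). Beck, Ben-Tal and Teboulle [3] solved the constrained problem globally in $O(n^3\log\epsilon^{-1})$ operations by exposing a convex problem inside it. Beck and Teboulle [4] later gave a semidefinite reformulation. We ask whether the penalized problem shares these two features.

Beck and Ben-Tal [2] reduced (1) to minimizing a function of one variable, each value of which costs a trust region subproblem. That function need not be unimodal. The branch and bound method of Xia, Wang and Yang [22] minimizes it globally with $O(1/\epsilon)$ subproblems. Hidden convexity is known for $L=I$ [23], and Nguyen and Nguyen [17] use simultaneous diagonalization to reformulate (1) and study its attainment. Problem (2) was studied by Zhang [25]. Wang and Xia [21] solve it globally with an effort polynomial in $1/\epsilon$.

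A logarithmic dependence on $\epsilon$ follows from the general algorithm of Grigoriev and Pasechnik [13], with an unspecified power of $n$. The elimination method of [19], for the related problem with two trust regions, leads to eigenvalue problems of order $n^2$ and so to an effort of order $n^6$. We know of no earlier bound for (1) or (2) that is both nearly cubic in $n$ and nearly logarithmic in $1/\epsilon$.

We prove that the first feature survives and the second does not.

- **Complexity (Theorem 5.2).** With probability at least $0.99$, problems (1) and (2) are solved to accuracy $\epsilon$ within the operation bound of the abstract. The main tool, Theorem 5.1, examines a whole one-parameter family of constrained problems at nearly the cost of one member.
- **No semidefinite representation (Theorem 6.1).** For every $n\ge12$ and a suitable $L$, no semidefinite program of any size in which $(A,-b)^T(A,-b)$ enters affinely represents the optimal value of (1).

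We count exact arithmetic operations, comparisons, roots of positive numbers and coin flips at unit cost. Intermediate quantities can be exponentially small in $n$, and we make no claim about floating point stability. The notation $\tilde O$ hides powers of the logarithm of the dimension. We fix $\omega\in(2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations, and put

$$\sigma=\max\{3,\ \omega+1/\omega\}.$$

Thus $\sigma=3$ for $\omega=2.38$ [7], and $\sigma=10/3$ for classical multiplication. Matrix norms are spectral unless marked otherwise, logarithms are binary, and $0<\epsilon\le1/4$.

The algorithm draws on level set methods [6], elimination by discriminants [1], and the block Krylov approach of Kaltofen and Villard [14] to characteristic polynomials. The step that makes their combination nearly cubic is a test that handles each of $O(n^2)$ candidate parameters in nearly linear time. The negative result follows the method of Scheiderer [20]. Its new ingredient is an instance with a surface of minimizers on which the Motzkin polynomial can be approximated.

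Section 2 reduces (1) to (2). Section 3 reduces (2) to a one-parameter decision problem, which is analyzed in Section 4 and solved in Section 5. Section 6 proves the negative result. The known results that we use are stated in the appendix.

## 2 The Tikhonov Problem as a Sum of Two Ratios

Let $K=1+\|A\|_F^2+\|b\|^2+\rho\|L\|_F^2$ and $\delta=\epsilon/(4K)$, and consider (2) in $\mathbb R^{n+1}$ with

$$F_1=(A,-b)^T(A,-b),\quad G_1=I,\quad F_2=\operatorname{diag}(\rho L^TL,0),\quad G_2=\operatorname{diag}(\delta^2I,1). \tag{3}$$

**Lemma 2.1** *An $(\epsilon/2)$-optimal solution of (2) with the data (3) yields, in $O(n)$ operations, a point $x$ with $T(x)\le\inf T+\epsilon$.*

**Proof:** Since $\phi(x,1)\le T(x)$, we have $\min\phi\le\inf T$. Let $z=(u,v)$ be the given solution, normalized so that $\|z\|=1$ and $v\ge0$. Put $v'=(v^2+\delta^2\|u\|^2)^{1/2}>0$ and $x=u/v'$. Then $\rho\|Lx\|^2$ equals the second ratio at $z$.

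The vector $(u,v')$ has norm at least $1$ and is within $\delta$ of $z$. Its normalization is therefore also within $\delta$ of $z$. So the first ratio changes by at most $2\delta\|F_1\|\le\epsilon/2$, and $T(x)\le\phi(z)+\epsilon/2$. $\square$

## 3 A Schematic Algorithm

In Sections 3 and 4, and in Theorem 5.1, $n\geq2$ denotes the order of the matrices. For symmetric $S_0,S_1$ put

$$\mu(S_0,S_1)=\min_{\|z\|=1}\max\{z^TS_0z,\ z^TS_1z\}.$$

The identity in the next lemma is Yuan's lemma [24]. We include a proof because we need the vector that it constructs.

**Lemma 3.1** *We have*

$$\mu(S_0,S_1)=\max_{0\le s\le1}\lambda_{\min}\big((1-s)S_0+sS_1\big). \tag{4}$$

*If $\|S_0\|,\|S_1\|\le1$, a unit vector attaining $\mu(S_0,S_1)$ to within $\epsilon$ can be found in $\tilde O(n^3\log\epsilon^{-1}\log\log\epsilon^{-1})$ operations.*

**Proof:** By scaling we may assume the norm bounds. Write $M(s)=(1-s)S_0+sS_1$, $\lambda(s)=\lambda_{\min}(M(s))$, and $\lambda^*$ for the right side of (4). Clearly $\lambda^*\le\mu$.

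Given $\eta>0$, let $z(s)$ be a unit vector with $z(s)^TM(s)z(s)\le\lambda(s)+\eta$, and put $g(s)=z(s)^T(S_1-S_0)z(s)$. If $g(0)\le0$, if $g(1)\ge0$, or if we meet a zero of $g$, then both forms are at most $\lambda^*+\eta$ at the corresponding vector. Otherwise bisection finds $s<s'\le s+\eta$ with $g(s)>0>g(s')$.

Choose signs so that $z(s)^Tz(s')\ge0$. By solving a quadratic equation, find $\alpha>0$ such that $z=z(s)+\alpha z(s')$ satisfies $z^T(S_1-S_0)z=0$. Note that $\|z\|^2\ge1+\alpha^2$. The positive semidefinite form $M(s)-\lambda(s)I$ is at most $\eta$ at $z(s)$ and at most $5\eta$ at $z(s')$. Hence it is at most $10\eta\|z\|^2$ at $z$, and

$$z^TS_0z=z^TS_1z=z^TM(s)z\le(\lambda^*+10\eta)\|z\|^2.$$

Letting $\eta\to0$ proves (4), and $\eta=\epsilon/10$ gives the required vector.

To compute $z(s)$, apply Theorem A.3 to the characteristic polynomial of $M(s)$. This gives $\tilde\lambda$ with $0<\lambda(s)-\tilde\lambda\le\eta/n$. The matrix $R=(M(s)-\tilde\lambda I)^{-1}$ has a diagonal entry $R_{jj}\ge1/\eta$. The Rayleigh quotient of $M(s)-\tilde\lambda I$ at $Re_j$ is $R_{jj}/\|Re_j\|^2\le\eta$, so we may take $z(s)=Re_j/\|Re_j\|$. $\square$

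Our subproblem asks for the sign of $\mu$ along a curve.

**The sweep problem.** We are given $\epsilon$ and symmetric matrix polynomials $S_0(t),S_1(t)$ of degree at most $d$, where $d\ge1$ is fixed. On $[0,1]$ they satisfy $\|S_i(t)\|\le1$ and $\|S_i'(t)\|\le1$. With $\mu(t)=\mu(S_0(t),S_1(t))$, we must do one of the following:

(a) correctly report that $\mu(t)>0$ for all $t\in[0,1]$;

(b) return $\tau\in[0,1]$ with $\mu(\tau)\le\epsilon$.

Let $\kappa\ge1$ bound $\|F_i\|$, $\|G_i\|$ and $\|G_i^{-1}\|$. Each ratio in (2) then lies in $[-\kappa^2,\kappa^2]$. For $|\gamma|\le2\kappa^2$, put $c(t)=\kappa^2(2t-1)$ and

$$S_0(t)=\frac{F_1-(\gamma-c(t))G_1}{4\kappa^3},\qquad S_1(t)=\frac{F_2-c(t)G_2}{4\kappa^3}. \tag{5}$$

These matrices satisfy the norm bounds of the sweep problem.

**Schematic Algorithm**

**Initial step:** Set $lb=-2\kappa^2$, $ub=2\kappa^2$ and $\epsilon_1=\epsilon/(32\kappa^4)$.

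**General step:** While $ub-lb>\epsilon/2$, put $\gamma=(lb+ub)/2$ and solve the sweep problem for (5) with accuracy $\epsilon_1$. In case (a) set $lb=\gamma$. In case (b) set $ub=\gamma$ and store the pair $S_0(\tau),S_1(\tau)$.

**Output:** The vector given by Lemma 3.1, with accuracy $\epsilon_1$, for the last stored pair. If no pair was stored, output any nonzero vector.

**Proposition 3.1** *The schematic algorithm solves $O(\log(\kappa/\epsilon))$ sweep problems and outputs $z$ with $\phi(z)\le\min\phi+\epsilon$.*

**Proof:** Suppose that $\phi(z)\le\gamma$ for some $z$. Choosing $t$ so that $c(t)$ equals the second ratio at $z$ gives $\mu(t)\le0$. Hence $lb\le\min\phi$ throughout.

If a pair was stored, both forms of the last pair are at most $2\epsilon_1$ at the output $z$. By (5),

$$\phi(z)\le ub+16\kappa^4\epsilon_1=ub+\epsilon/2\le lb+\epsilon.$$

If none was stored, then $\phi(z)\le2\kappa^2=ub\le lb+\epsilon/2$. The number of steps is that of a bisection. $\square$

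## 4 Analysis of the Sweep Problem

Define

$$M(t,s)=(1-s)S_0(t)+sS_1(t),\qquad p(t,s)=\det M(t,s),$$

$$\Delta(t)=p(t,0)\,p(t,1)\operatorname{Res}_s(p,\partial_sp).$$

The resultant is the Sylvester determinant for the formal degrees $n$ and $n-1$, so $\deg\Delta=O(n^2)$. In this section we work under the following assumption, which Section 5 will enforce by a perturbation.

**Assumption 1** *The order $n$ is a power of two, and $\|S_i(t)\|,\|S_i'(t)\|\le2$ on $[0,1]$. Moreover, $\Delta(0)\ne0$, the polynomial $p(z,z)$ has $(d+1)n$ distinct complex roots, and $S_0(1)$ has $n$ distinct eigenvalues.*

In particular, $\mu$ is $2$-Lipschitz and $\lambda_{\min}(M(t,s))$ is $4$-Lipschitz in $s$.

### 4.1 Locating the Zeros of $\mu$

**Lemma 4.1** *If $\mu(t)=0$, then $\Delta(t)=0$.*

**Proof:** Let $s$ attain the maximum in (4). Then $M(t,s)$ is singular, which settles the cases $s=0$ and $s=1$.

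Suppose $0<s<1$. If the kernel has dimension at least two, the adjugate of $M(t,s)$ vanishes, and so does $\partial_sp(t,s)$. If the kernel has dimension one, the smallest eigenvalue is differentiable in $s$. Its value and its derivative both vanish at the interior maximum, so again $\partial_sp(t,s)=0$. In both cases the resultant vanishes. $\square$

We do not need to separate the roots of $\Delta$. Call a finite subset of $\mathbb R$ a *$\delta$-cover* for a polynomial if every root in $[0,1]$ lies within $\delta$ of one of its points.

**Lemma 4.2** *For a nonzero real polynomial $q$ of degree at most $N$ and $0<\delta\le1/4$, a $\delta$-cover with at most $N$ points can be found in $\tilde O(N\log\log\delta^{-1})$ operations.*

**Proof:** Choose $w\in\{2,\dots,N+2\}$ maximizing $|q(w)|$. By Lagrange interpolation, the coefficients of $q(w+y)$ have modulus at most $(N+1)^{N+1}|q(w)|$. The polynomial $y^Nq(w+1/y)$ has leading coefficient $q(w)$, so its roots have modulus at most $1+(N+1)^{N+1}$.

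Rescale and apply Theorem A.3 to approximate these roots to within $\delta/(2(N+2)^2)$. A root $t\in[0,1]$ of $q$ corresponds to $y=1/(t-w)$, and $|y|\ge1/(N+2)$. Its approximation $\tilde y$ therefore satisfies $|w+1/\tilde y-t|\le\delta$. Output the real parts of $w+1/\tilde y$ over all nonzero approximations $\tilde y$. $\square$

### 4.2 Testing a Candidate in Nearly Linear Time

Lemmas 4.1 and 4.2 produce $O(n^2)$ candidates. Factoring a matrix at each of them would be too expensive. The following observation lets us work with the determinant instead.

**Lemma 4.3** *Suppose that $\mu(t)>0$, and let $k$ be the number of nonpositive eigenvalues of $S_0(t)$. Then $p(t,\cdot)$ is nonzero and has only real roots. If $s\in[0,1]$ is not a root, then $M(t,s)\succ0$ if and only if $[0,s]$ contains exactly $k$ roots, counted with multiplicity.*

**Proof:** By (4) there is $s_0\in[0,1]$ with $M(t,s_0)\succ0$. A congruence independent of $s$ brings $M(t,s)$ to the form $\operatorname{diag}(1+(s-s_0)h_i)$ with real $h_i$. The roots are the numbers $s_0-1/h_i$ with $h_i\ne0$.

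The $i$th diagonal entry is nonpositive at $s=0$ exactly when it has a root in $[0,s_0)$. So $[0,s_0]$ contains $k$ roots. Finally, for a non-root $s$, we have $M(t,s)\succ0$ exactly when no root lies between $s$ and $s_0$. $\square$

Put $\beta=\epsilon/2$ and $\theta=(\beta^2/32)^n$.

**Algorithm TEST**

**Input:** The coefficients of $q=p(\tau,\cdot)$ and of the characteristic polynomial of $S_0(\tau)$.

1. If $q\equiv0$, fail. Otherwise find the number $k$ of nonpositive eigenvalues of $S_0(\tau)$ by Descartes' rule.
2. Compute a $(\beta/32)$-cover for $q$ and adjoin $0$ to it. Add $\beta/16$ to every point, and let $\mathcal S$ be the set of results lying in $[0,1]$.
3. Let $V(s)$ be the number of sign changes in the Taylor coefficients of $q$ at $s$. Put $\nu(s)=V(0)-V(s)+\operatorname{ord}_0q$.
4. Pass if some $s\in\mathcal S$ has $\nu(s)=k$ and $q(s)\ge\theta$. Otherwise fail.

The function $\nu$ is nondecreasing by Lemma A.4. Hence the points of $\mathcal S$ with $\nu(s)=k$ are found by binary search, using $O(\log n)$ Taylor shifts. One multipoint evaluation gives the values of $q$ at these points. The test costs $\tilde O(n\log\log\epsilon^{-1})$ operations.

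**Lemma 4.4** *Suppose that $\mu(\tau)>0$.*

1. *If TEST passes with the point $s$, then $M(\tau,s)\succ0$ and $\mu(\tau)\ge2^{1-n}\theta$.*
2. *If $\mu(\tau)\ge\beta$, then TEST passes.*

**Proof:** Since $q$ has only real roots, $\nu(s)$ is the number of its roots in $[0,s]$. If the test passes, Lemma 4.3 gives $M(\tau,s)\succ0$. This matrix has determinant at least $\theta$ and norm at most $2$. Its smallest eigenvalue is therefore at least $2^{1-n}\theta$, which proves part 1.

For part 2, let $s^*$ maximize the concave function $\lambda(s)=\lambda_{\min}(M(\tau,s))$ on $[0,1]$. Let $s_-$ be the infimum of the points of $[0,1]$ at which $\lambda>0$. Then $\lambda(s_-)\ge0$, and $s_-$ is zero or a root of $q$. So step 2 generates a point $s$ with

$$\beta/32\le s-s_-\le3\beta/32.$$

If $s\le s^*$, then $s\in[0,1]$, and concavity gives $\lambda(s)\ge\beta(s-s_-)\ge\beta^2/32$.

If $s>s^*$, both $s_-$ and $s$ are within $3\beta/32$ of $s^*$. The Lipschitz bound gives $\lambda\ge5\beta/8$ at both points. Thus $s_-$ is not a root, so $s_-=0$ and $s\in[0,1]$.

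In either case $s\in\mathcal S$ and $q(s)\ge\theta$. Lemma 4.3 gives $\nu(s)=k$. $\square$

**Remark 4.1** The test can give a meaningless answer when $\mu(\tau)\le0$. We will take the candidates in increasing order and show that the algorithm stops before it reaches such a point.

### 4.3 Computing the Determinant

Interpolating $p$ from ordinary characteristic polynomials would cost about $n^{\omega+1}$ operations. The following simple form of the block method of Kaltofen and Villard [14] is faster.

**Lemma 4.5** *Let $X(t)$ be a real matrix polynomial of order $N=r\ell$ and degree at most $d$, such that $X(1)$ has $N$ distinct eigenvalues. With probability at least $1-\eta$, the polynomial $\det(I-zX(t))$ can be computed in*

$$\tilde O(\ell N^\omega+N^2r^{\omega-1})$$

*operations, given $O(N^2)$ random integers from a range of size $N^{O(1)}/\eta$.*

**Proof:** For $U,V\in\mathbb R^{N\times r}$ put

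$$H_j=U^TX^jV,\qquad \mathcal K=(V,XV,\dots,X^{\ell-1}V).$$

Define $\mathcal K'$ in the same way from $U$ and $X^T$. Then $\mathcal H=\mathcal K'^T\mathcal K$ is the block Hankel matrix $(H_{i+j})_{0\le i,j<\ell}$.

*Nonsingularity.* The matrix $X(1)$ has a cyclic vector $v$. At $t=1$, the choice $V=(v,X^\ell v,\dots,X^{(r-1)\ell}v)$ makes $\mathcal K$ a column permutation of $(v,Xv,\dots,X^{N-1}v)$. A similar choice of $U$ makes $\mathcal K'$ nonsingular. Thus $\det\mathcal H$ is a nonzero polynomial in $(U,V,t)$, of degree $O(N^2)$.

Draw $U$, $V$ and $dN+1$ values of $t$ at random. By Lemma A.5, with probability at least $1-\eta$ these values are distinct and $\mathcal H$ is nonsingular at each of them.

*One value of $t$.* There are unique $r\times r$ matrices $C_1,\dots,C_\ell$ such that

$$H_{i+\ell}+H_{i+\ell-1}C_1+\dots+H_iC_\ell=0,\qquad 0\le i<\ell. \tag{6}$$

Since $\mathcal K'$ is nonsingular, (6) says that $X^\ell V+X^{\ell-1}VC_1+\dots+VC_\ell=0$. So $\mathcal K^{-1}X\mathcal K$ is a block companion matrix, and

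$$\det(I-zX)=\det(I+zC_1+\dots+z^\ell C_\ell). \tag{7}$$

To solve (6), put $H(z)=\sum_{j<2\ell}H_jz^j$ and consider pairs of vector polynomials $(c,e)$ with $Hc\equiv e\pmod{z^{2\ell}}$. Give such a pair the shifted degree $\max\{\deg c,1+\deg e\}$. By the nonsingularity of $\mathcal H$, the map $(c,e)\mapsto c(0)$ is a bijection from the pairs of shifted degree at most $\ell$ onto $\mathbb R^r$.

No nonzero pair has smaller shifted degree, since multiplying it by $z$ would contradict injectivity. A minimal approximant basis therefore has exactly $r$ columns of shifted degree $\ell$. Normalizing their constant terms gives the $C_j$. By Theorem A.2, this computation and the determinant (7) cost $\tilde O(r^\omega\ell)$. The total over all values of $t$ is $\tilde O(N^2r^{\omega-1})$.

*The matrices $H_j$.* For $j<2\ell$ these have degree less than $2d\ell$ in $t$. At a single value of $t$, repeated squaring [15] produces all of them in $\tilde O(N^\omega)$ operations. We do this at $2d\ell$ points, interpolate, and evaluate at the random points. The cost is $\tilde O(\ell N^\omega+rN^2)$.

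Finally, interpolation in $t$ recovers $\det(I-zX(t))$ in $\tilde O(N^2)$ operations. $\square$

**Proposition 4.1** *Under Assumption 1, the polynomials $p(t,s)$, $\det(\lambda I-S_0(t))$ and $\Delta(t)$ can be computed with probability at least $1-\eta$ in $\tilde O(n^\sigma+n^2\log\eta^{-1})$ operations.*

**Proof:** Write $M(tz,z)=\sum_{j=0}^{d+1}z^jE_j(t)$. Each $E_j$ has degree at most $d$, and $E_0=S_0(0)$ is invertible because $\Delta(0)\ne0$. The block companion matrix $X(t)$ built from $E_0^{-1}E_1,\dots,E_0^{-1}E_{d+1}$ has order $(d+1)n$ and satisfies

$$\det(I-zX(t))=p(tz,z)/\det E_0.$$

The eigenvalues of $X(1)$ are the reciprocals of the roots of $p(z,z)$, so they are distinct. The coefficient of $t^is^j$ in $p$ is the coefficient of $t^iz^{i+j}$ in $p(tz,z)$.

Apply Lemma 4.5 to $X(t)$ and to $S_0(t)$, taking for $r$ the largest power of two not exceeding $n^{1-1/\omega}$. Both terms of its bound become $\tilde O(n^{\omega+1/\omega})$.

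To obtain $\Delta$, evaluate the $n+1$ coefficients of $p(t,\cdot)$ at $O(n^2)$ points, compute a univariate resultant at each, and interpolate. By Lemma A.1 this costs $\tilde O(n^3)$. $\square$

## 5 A Detailed Algorithm and Its Complexity

**Algorithm SWEEP**

**Input:** An instance of the sweep problem and a failure probability $\eta$.

1. Append identity blocks to $S_0$ and $S_1$ so that $n$ becomes the next power of two. Subtract $(\epsilon/4)I$ from both.
2. To each entry on or above the diagonal of each coefficient of $t^0,\dots,t^d$ in $S_0$ and $S_1$, add an independent random number, keeping the matrices symmetric. Draw these numbers from $n^{O(1)}/\eta$ equally spaced points of $[0,\epsilon/(4n(d+1)^2)]$.
3. Compute the three polynomials of Proposition 4.1.
4. Run TEST at $0$. If it fails, or if it passes with a point $s$ for which $M(0,s)\not\succ0$, return $\tau=0$.
5. Put $\delta=2^{-n-1}\theta$ and compute a $(\delta/4)$-cover $\mathcal R$ for $\Delta$. Let
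$$\mathcal T=\{\max(0,t-\delta/2):t\in\mathcal R\}\cap[0,1].$$
6. Run TEST at the points of $\mathcal T$ in increasing order, and return the first point at which it fails. If there is none, report that $\mu>0$ on $[0,1]$.

**Theorem 5.1** *For fixed $d$, algorithm SWEEP solves any instance of the sweep problem with probability at least $1-\eta$, using*

$$\tilde O\big(n^\sigma\log\log\epsilon^{-1}+n^2\log\eta^{-1}\big)$$

*operations of exact real arithmetic.*

**Proof:** *The perturbation.* By (4), the identity blocks do not change $\mu$. The shift and the random perturbation together lower $\mu(t)$ by an amount in $[0,\epsilon/2]$. So it suffices to solve the perturbed problem with accuracy $\beta=\epsilon/2$. From now on $\mu$ refers to that problem.

The norm bounds of Assumption 1 hold. Its other three conditions are the nonvanishing of polynomials of degree $n^{O(1)}$ in the entries of the coefficients. To see that these polynomials are not identically zero, take

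$$M(t,s)=\operatorname{diag}\big((1+a_it^d)(1+b_is)\big)$$

with generic positive $a_i,b_i$. This instance satisfies all three conditions. By Lemma A.5, we can arrange that with probability at least $1-\eta$ Assumption 1 holds and step 3 succeeds.

*Correctness.* If $\mu(0)\ge\beta$, Lemma 4.4 shows that step 4 does not return. Thus a return in step 4 is correct. If the algorithm continues, it has verified that $\mu(0)>0$.

Suppose first that $\mu>0$ on $[0,1]$. Then the report in step 6 is true, and any failing point has $\mu<\beta$ by Lemma 4.4.

Otherwise, let $t^*>0$ be the first zero of $\mu$. By Lemma 4.1, $\mathcal T$ contains a point $\tau'\in[t^*-\delta,t^*)$. There

$$0<\mu(\tau')\le2\delta<2^{1-n}\theta,$$

so TEST fails at $\tau'$. The algorithm therefore returns some $\tau\le\tau'<t^*$. At this point $\mu(\tau)>0$, so Lemma 4.4 applies and gives $\mu(\tau)<\beta$.

*Cost.* Step 3 is covered by Proposition 4.1, and step 5 by Lemma 4.2, since $\log\log\delta^{-1}=O(\log n+\log\log\epsilon^{-1})$. Step 4 needs one Cholesky factorization.

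The inputs of all the tests are the values of $O(n)$ polynomials of degree $O(n)$ at $O(n^2)$ points. Multipoint evaluation gives them in $\tilde O(n^3)$ operations. The $O(n^2)$ tests cost $\tilde O(n^3\log\log\epsilon^{-1})$ together. $\square$

We can now state the main algorithmic result.

**Theorem 5.2** *In exact real arithmetic, and with probability at least $0.99$, the following hold.*

1. *Let $G_1,G_2\succ0$ have order $n$, and let a given $\kappa\ge1$ bound $\|F_i\|$, $\|G_i\|$ and $\|G_i^{-1}\|$. A point $z$ with $\phi(z)\le\min\phi+\epsilon$ can be found in*
$$\tilde O\big(n^\sigma\log(\kappa/\epsilon)\log\log(\kappa/\epsilon)\big)$$
*operations.*
2. *For arbitrary data $A,b,L$ and $\rho>0$ in (1), with $K$ as in Section 2, a point $x$ with $T(x)\le\inf T+\epsilon$ can be found in*
$$O\big((m+m')n^2\big)+\tilde O\big(n^\sigma\log(K/\epsilon)\log\log(K/\epsilon)\big)$$
*operations.*

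*Here $\sigma=3$ with fast matrix multiplication, and $\sigma=10/3$ with classical multiplication.*

**Proof:** For part 1, run the schematic algorithm with SWEEP, choosing $\eta^{-1}$ to be $100$ times the number of bisection steps. Apply Proposition 3.1, Theorem 5.1 and Lemma 3.1.

For part 2, form the matrices (3). They satisfy the hypothesis of part 1 with $\kappa=(4K/\epsilon)^2$, and Lemma 2.1 completes the proof. $\square$

## 6 Nonexistence of a Semidefinite Representation

A set is *semidefinite representable* if it is an affine image of a spectrahedron $\{\zeta:S(\zeta)\succeq0\}$, where $S$ is an affine symmetric matrix function of any size.

The data $(A,b)$ enter both versions of regularized total least squares only through $W=(A,-b)^T(A,-b)$. For $m>n$ this can be any positive semidefinite matrix of order $n+1$. By the S-lemma, the value of the constrained problem of [3] is at least $\gamma$ exactly when

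$$W-\gamma I+\lambda\operatorname{diag}(L^TL,-U^2)\succeq0\quad\text{for some }\lambda\ge0.$$

So the hypograph of that value is semidefinite representable. For (1) with $\rho=1$, the corresponding convex set is

$$\mathcal V_L=\{(W,\gamma):W\succeq0,\ \inf T\ge\gamma\}.$$

Put $w(x)=(1+\|x\|^2)\|Lx\|^2$, and let

$$\mathcal C_L=\{Q\in\mathbb R[x]:\deg Q\le2,\ w+Q\ge0\text{ on }\mathbb R^n\}.$$

Every symmetric matrix can be written as $W-\gamma I$ with $W\succeq0$. Hence $\mathcal C_L$ is a linear image of $\mathcal V_L$, and it suffices to show that $\mathcal C_L$ is not semidefinite representable.

### 6.1 A Surface of Zeros

Take variables $y_0,\dots,y_4\in\mathbb R^2$ and $\xi,v\in\mathbb R$. Write

$$u=(y_0,\dots,y_3),\qquad u'=(y_1,\dots,y_4),\qquad X=(y_0,\dots,y_4,\xi).$$

Let $x=(y_0,\sqrt2y_1,\sqrt2y_2,\sqrt2y_3,y_4,\xi,v)\in\mathbb R^{12}$ and define $Lx=(u',\xi+v)$. Then

$$w=(1+\|u\|^2+\|u'\|^2+\xi^2+v^2)\big(\|u'\|^2+(\xi+v)^2\big).$$

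The polynomial

$$f(X)=(\|u\|^2+\|u'\|^2+\xi^2)\big(\|u'\|^2+(\xi+1)^2\big)-2u^Tu'+\xi^2$$

equals $w|_{v=1}+Q_0$, where

$$Q_0=-2\|u'\|^2-2(\xi+1)^2-2u^Tu'+\xi^2.$$

Expansion shows that

$$f=\big(\|u\|^2\|u'\|^2-(u^Tu')^2\big)+(u^Tu'+\xi)^2+\|(\xi+1)u-u'\|^2+(\|u'\|^2+\xi^2+\xi)^2. \tag{8}$$

Thus $f\ge0$. With $\alpha=\xi+1$, it vanishes exactly when $u'=\alpha u$ and $\alpha\|u\|^2=1-\alpha$. Its zero set $Z$ is therefore parametrized by $0<\alpha\le1$ and an angle $\psi$:

$$y_i=\alpha^ir(\alpha)(\cos\psi,\sin\psi),\qquad \xi=\alpha-1,\qquad r(\alpha)=\left(\frac{1-\alpha}{\alpha(1+\alpha^2+\alpha^4+\alpha^6)}\right)^{1/2}. \tag{9}$$

**Lemma 6.1** *Let $q(X)$ be a quadratic polynomial that is nonnegative on $Z$. Let $\delta>0$ and $\hat q=q+\delta(1+\|X\|^2)$. There are $Q\in\mathcal C_L$ and $\eta>0$ such that $w+Q=\eta\hat q$ on $Z\times\{v=1\}$.*

**Proof:** Let $E$ be the subspace $\{u'=0,\ \xi=0\}$. As $\alpha\to0$, the points (9) go to infinity in every direction of $E$. So the quadratic part of $q$ is nonnegative on $E$, and that of $\hat q$ is positive definite on $E$.

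Consider the closed set $Y=\{\hat q\le0\}$. It does not meet $Z$, so $f>0$ on $Y$. There is also $c>0$ such that $\|u'\|^2+\xi^2\ge c\|X\|^2$ for all sufficiently large $X\in Y$. By the last term of (8), $f\ge c'(1+\|X\|^2)$ on $Y$ for some $c'>0$. Hence $f+\eta\hat q>0$ everywhere for a small $\eta>0$.

Put $Q_1=Q_0+\eta\hat q$. Its quadratic part is positive definite on $E$, because that of $Q_0$ vanishes there. We claim that $Q=Q_1+j(v-1)^2$ belongs to $\mathcal C_L$ for some integer $j$.

If not, there are points $x_j$ at which $w+Q_1+j(v-1)^2<0$. A finite limit point of this sequence would have $v=1$ and $f+\eta\hat q\le0$, which is impossible. So $\|x_j\|\to\infty$.

Since $Q_1\ge-O(\|x_j\|^2)$ at these points, we get $\|Lx_j\|=O(1)$ and $v_j=o(\|x_j\|)$. The directions of the $x_j$ therefore accumulate in $E$. Then $Q_1>0$ at $x_j$ for large $j$, a contradiction. $\square$

### 6.2 Approximating the Motzkin Polynomial

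The Motzkin polynomial

$$\mathcal M(s_1,s_2)=s_1^2s_2^4+s_1^4s_2^2-3s_1^2s_2^2+1$$

is nonnegative and is not a sum of squares of polynomials [5].

**Lemma 6.2** *Let $0<\alpha_0<1$ and $\psi_0\in\mathbb R$. There are quadratic polynomials $q_\delta$, nonnegative on $Z$, with the following property. At the points (9) with*

$$\alpha=\alpha_0+\delta^3s_1,\qquad \tan\frac{\psi-\psi_0}{2}=\delta s_2, \tag{10}$$

*we have $q_\delta\to4r(\alpha_0)^2\mathcal M(s_1,s_2)$ as $\delta\to0$, uniformly on $[-1,1]^2$.*

**Proof:** By rotating all the $y_i$ we may take $\psi_0=0$. The restrictions of quadratic polynomials to $Z$ include

$$r^2\alpha^j\cos^2\psi,\qquad r^2\alpha^j\sin^2\psi,\qquad r\alpha^j\cos\psi,\qquad 0\le j\le4. \tag{11}$$

Put $t=\alpha-\alpha_0$, $y=\tan(\psi/2)$ and $s_1=t/\delta^3$. Define two polynomials in $\alpha$, of degrees $2$ and $4$:

$$a=\delta^{-4}s_1^2,\qquad a'=\delta^{-2}(s_1^4-3s_1^2).$$

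The function

$$P=a(1-\cos\psi)^2+a'\sin^2\psi+(1+\cos\psi)^2=\frac{4\mathcal M(s_1,y/\delta)}{(1+y^2)^2}$$

is nonnegative. In the expansion of $r^2P$, every term lies in the span of (11) except $2r^2(1-a)\cos\psi$. We approximate that term.

Let $\pi(\alpha)$ be the polynomial of degree at most two that agrees with $r$ to first order at $\alpha_0$ and vanishes at $1$. There is a constant $C$, independent of $\delta$, with

$$|\pi-r|\le Ct^2r\quad\text{on }(0,1].$$

Near $\alpha_0$ this follows from Taylor's theorem. Near $0$ it holds because $r\to\infty$, and near $1$ because $\pi=O(1-\alpha)=O(r)$.

By (11), there is a quadratic polynomial $q_\delta$ whose restriction to $Z$ is

$$r^2\big[(1+a)(1+\cos^2\psi)+a'\sin^2\psi+2Ct^2(1+a)\big]+2r\pi(1-a)\cos\psi.$$

It satisfies

$$r^2P\le q_\delta\le r^2\big(P+4Ct^2(1+a)\big)\quad\text{on }Z.$$

In particular $q_\delta\ge0$ on $Z$. At the points (10) we have $t^2(1+a)\le\delta^6+\delta^2$, which gives the limit. $\square$

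### 6.3 The Obstruction

The remaining argument is Scheiderer's [20], written with limits of real functions. It uses the factorization idea of [12]; see also Fawzi [8].

**Theorem 6.1** *For every $n\ge12$ there is a matrix $L$ with $n$ columns such that $\mathcal V_L$ is not semidefinite representable.*

**Proof:** If zero columns are appended to $L$, the original set $\mathcal C_L$ is the section of the new one by the polynomials that do not involve the new variables. So it suffices to treat the matrix of Section 6.1.

Suppose that $\mathcal C_L=\{Q_\zeta:S(\zeta)\succeq0\}$, with $Q_\zeta$ and $S(\zeta)$ affine in $\zeta$. After restricting $\zeta$ to the affine hull of the spectrahedron and deleting the common kernel, we may assume that $S(\zeta)\succ0$ for some $\zeta$.

For each $x\in Z\times\{v=1\}$, the affine function $\zeta\mapsto w(x)+Q_\zeta(x)$ is nonnegative on the spectrahedron. By semidefinite duality,

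$$w(x)+Q_\zeta(x)=\operatorname{tr}(R(x)S(\zeta))+c(x)\quad\text{for all }\zeta,$$

with $R(x)\succeq0$ and $c(x)\ge0$. By Lemma A.6, we may choose $R$ and $c$ semialgebraic.

Let $\mathcal U$ be the finite-dimensional space spanned by $\sqrt c$ and the entries of $R^{1/2}$. For $S\succeq0$ we have $\operatorname{tr}(RS)=\|R^{1/2}S^{1/2}\|_F^2$. Thus, for every $Q\in\mathcal C_L$, the restriction of $w+Q$ to $Z\times\{v=1\}$ is a sum of squares of elements of $\mathcal U$.

By Lemma A.6, there is a point $(\alpha_0,\psi_0)$ with $0<\alpha_0<1$ near which all elements of $\mathcal U$ are analytic. Take the polynomials $q_\delta$ of Lemma 6.2 for this point. By Lemma 6.1, $\hat q_\delta=q_\delta+\delta(1+\|X\|^2)$ is a sum of squares from $\mathcal U$ on $Z$. In the coordinates (10) it has the same limit as $q_\delta$.

Give the local coordinates $\alpha-\alpha_0$ and $\tan((\psi-\psi_0)/2)$ the weights $3$ and $1$. By Gaussian elimination on Taylor series, the germs of $\mathcal U$ have a basis $g_1,\dots,g_N$ whose parts of lowest weight are linearly independent polynomials $h_1,\dots,h_N$. Let $e_j$ be the weight of $h_j$. The vector

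$$g_\delta(s)=\big(\delta^{-e_j}g_j(\delta^3s_1,\delta s_2)\big)_{j=1}^N$$

converges to $h=(h_1,\dots,h_N)$ uniformly on $[-1,1]^2$.

For small $\delta$ we have $\hat q_\delta=g_\delta^T\Gamma_\delta g_\delta$ on this square, with $\Gamma_\delta\succeq0$. Integration shows that $\operatorname{tr}(\Gamma_\delta\int g_\delta g_\delta^T)$ is bounded. Since $\int g_\delta g_\delta^T\to\int hh^T\succ0$, the matrices $\Gamma_\delta$ are bounded. A subsequence converges to some $\Gamma\succeq0$, and

$$4r(\alpha_0)^2\mathcal M=h^T\Gamma h.$$

This expresses the Motzkin polynomial as a sum of squares of polynomials, which is impossible. $\square$

**Remark 6.1** For each $k$, the set of quadratic $Q$ such that $(1+\|x\|^2)^k(w+Q)$ is a sum of squares is semidefinite representable. So, for this $L$, no level of that hierarchy certifies the optimal value of (1) for all data.

**Remark 6.2** Theorem 6.1 concerns formulations in which $W$ enters affinely. It does not exclude convex programs whose coefficients are computed from the data by nonlinear operations.

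## Appendix

### A Known Results

**Lemma A.1 (Polynomial arithmetic [9])** *For real univariate polynomials of degree at most $N$, products, Taylor shifts, resultants, and evaluation or interpolation at $N+1$ points can be computed in $\tilde O(N)$ operations.*

**Theorem A.2 (Polynomial matrices [10, 16])**

1. *Let $H$ be an $r\times2r$ polynomial matrix, and fix integer shifts for the degrees of the $2r$ coordinates. A minimal basis $v_1,\dots,v_{2r}$ of $\{v:Hv\equiv0\pmod{z^k}\}$ can be computed in $\tilde O(r^\omega k)$ operations. Minimality means that, for each $\ell$, the vectors $z^jv_i$ of shifted degree at most $\ell$ form a linear basis of the solutions of shifted degree at most $\ell$.*
2. *The determinant of a nonsingular $r\times r$ polynomial matrix of degree at most $k\ge1$ can be computed in $\tilde O(r^\omega k)$ operations.*

**Theorem A.3 (Pan [18])** *If all complex roots of a polynomial of degree $N$ lie in the unit disc, they can all be approximated to within $\delta\le1/4$ in $\tilde O(N\log\log\delta^{-1})$ operations.*

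**Lemma A.4 (Descartes, Budan and Fourier [1])** *For a nonzero real polynomial, the number $V(s)$ of sign changes in its Taylor coefficients at $s$ is nonincreasing in $s$. If all roots are real, $V(s)$ is the number of roots greater than $s$, counted with multiplicity.*

**Lemma A.5 (Schwartz and Zippel [9])** *A nonzero polynomial of total degree $D$ vanishes with probability at most $D/N$ when its variables are drawn independently and uniformly from sets of size $N$.*

**Lemma A.6 (Semialgebraic functions [5])** *A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on a semialgebraic analytic manifold is analytic on an open dense subset.*
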